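# A Tightened LP Decoder That Approaches Half the Blokh–Zyablov Bound on Explicit LDPC Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feldman, Wainwright and Karger showed that their linear programming (LP) decoder corrects any number of errors below half the fractional distance. They gave low-density parity-check (LDPC) codes whose fractional distance is a fixed power of the length $n$, and they asked whether LP decoding can reach the Zyablov bound or go beyond it.**

**We show that a tightened LP can. For every fixed $0<\delta<1/2$ and $\epsilon>0$, we construct an infinite family of binary LDPC codes whose rate is at least the Blokh–Zyablov rate for distance $\delta$, less $\epsilon$. An LP relaxation of size $O(n)$ corrects every pattern of at most $(\delta/2-\epsilon)n$ errors on these codes. The relaxation uses joint distributions on windows of bounded size, and is implied by a constant number of Sherali–Adams rounds. The constants depend on $\delta$ and $\epsilon$ and are very large.**

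**Over large constant alphabets, the same construction approaches half the Singleton bound. We also show that for codes of rate bounded away from zero, the fractional distance of the original polytope is $O(n/\log n)$ for every factor graph.**

***Index Terms*—Blokh–Zyablov bound, fractional distance, high-dimensional expanders, LDPC codes, LP decoding, pseudocodewords, Sherali–Adams hierarchy.**

## I. Introduction

An LP decoder minimizes the negative log-likelihood over a fixed polytope whose integral points are the codewords. It needs no rounding step, and an integral optimum is automatically a maximum-likelihood (ML) codeword. This is the *ML certificate* property.

Feldman, Wainwright and Karger [1] defined such a polytope for every factor graph. They proved that the decoder corrects $\lceil d_{\rm frac}/2\rceil-1$ errors, where $d_{\rm frac}$ is the *fractional distance*, and that suitable graphs of logarithmic girth have $d_{\rm frac}=n^{\Omega(1)}$. Later work raised the guarantee to a small constant fraction of the length. Section IX of [1] poses the problem of improving that constant to the Zyablov bound or beyond, and Section VIII of [1] proposes lifting as a way to strengthen the decoder.

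In this paper we solve that problem with a lifted polytope of linear size. Let $h$ be the binary entropy function, with inverse $h^{-1}:[0,1]\to[0,1/2]$. The Blokh–Zyablov rate [9] is

$$R_{\rm BZ}(\delta)=\int_0^{1-h(\delta)}\left(1-\frac{\delta}{h^{-1}(1-t)}\right)dt. \tag{1}$$

The integrand decreases to zero over the range of integration. The Zyablov rate is the area of the largest rectangle under it, and so is strictly smaller than (1).

Our main result, Theorem 13, gives explicit binary LDPC codes of rate at least $R_{\rm BZ}(\delta)-\epsilon$ on which the lifted LP corrects any $(\delta/2-\epsilon)n$ errors. Since (1) is positive for all $\delta<1/2$, LP decoding can correct any fraction of errors below $1/4$ at positive rate. By the Plotkin bound, no decoder can exceed $1/4$. Over a sufficiently large constant alphabet we correct a fraction $(1-R)/2-\epsilon$ at every rate $R$ (Theorem 14), which is optimal up to $\epsilon$.

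The difficulty is that a fractional point may be much larger on the corrupted positions than elsewhere. We prevent this by building the code on a high-dimensional expander. Every nonzero feasible point then has a single scale $\bar m$: its average coordinate is at least about $\delta\bar m$, and almost none of its mass lies above height $\bar m$. After truncation at that height, the fractional distance argument of [1] applies.

### A. Relation to Other Decoders

The tradeoff (1) is already attained by decoders that are not LPs. Barg and Zémor [10] reach it in linear time with multilevel expander codes, and concatenated algebraic-geometry codes have still better distance [14]. Our code combines multilevel concatenation [9], [10] with the nearly-MDS expander codes of Roth and Skachek [11], which follow [12], [13]. What is new is the polytope, and the proof that its optimum is the transmitted word when the underlying graph comes from a high-dimensional expander.

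High-dimensional expanders were used for list decoding in [15], [16]. Jeronimo, Srivastava and Tulsiani [17] decode expander-based codes by proving distance bounds for sum-of-squares pseudocodewords. Their method uses semidefinite constraints, conditioning and rounding. Ours uses none of these.

### B. Previous Results

Feldman *et al.* [2] proved that the original LP corrects a constant fraction of errors on factor graphs with enough expansion, and Viderman [3] weakened the expansion required. Feldman and Stein [4] used convex hulls of larger local codes, and Skachek [5] extended their result to nonbinary codes. With constituent codes of relative distances $\delta_A$ and $\delta_B$, these LPs correct a fraction of about $\delta_A\delta_B/4$.

The table gives approximate correctable fractions for binary codes. The first row uses two equal Gilbert–Varshamov constituents.

| Rate | 0.1 | 0.5 | 0.9 |
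|---|---|---|---|
| [4], [5] | 0.0022 | 0.00043 | 0.000008 |
| Theorem 13 | 0.091 | 0.020 | 0.0015 |

Over large alphabets, [5] gives $(1-R)^2/16$, against $(1-R)/2$ here. For binary codes with rate tending to one, the bound of [2] has a better order than (1), and we claim no improvement in that limit.

There are also negative results. Ghazi and Lee [7] showed that on random regular LDPC codes of check degree $d$, even a linear number of Sherali–Adams rounds corrects only an $O(1/d)$ fraction of errors. Bazzi and Audah [8] gave conditions under which redundant checks do not raise the LP threshold. Koetter and Vontobel [6] proved that $d_{\rm frac}$ is sublinear for regular graphs of bounded degree, refuting in that case a conjecture recorded in [1, Sec. VI-C]. Theorem 12 refutes it for all factor graphs of codes with rate bounded away from zero.

### C. Outline

Section II collects the facts we need about LP decoding and expanders. Section III defines the code and the polytope, and Section IV reduces the analysis to the zero codeword. Section V determines the shape of the feasible points. Section VI deduces the main theorem, Section VII treats large alphabets, and Section VIII lists open problems.

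## II. Background

### A. LP Decoding

Fix a factor graph of a binary linear code $\mathcal C$ of length $n$. The polytope $\overline Q$ of [1] is the set of $f\in[0,1]^n$ whose restriction to each check is a convex combination of even-weight vectors. Its integral points are the codewords. By [1, Theorem 4], a point $f\in[0,1]^n$ lies in $\overline Q$ if and only if

$$\sum_{i\in H\setminus S}f_i+\sum_{i\in S}(1-f_i)\ge 1 \tag{2}$$

for the support $H$ of every check and every $S\subseteq H$ of odd size.

The fractional distance $d_{\rm frac}$ is the minimum of $\sum_i f_i$ over the nonzero vertices. The max-fractional distance $d^{\max}_{\rm frac}\ge d_{\rm frac}$ is the minimum of $\sum_i f_i/\max_i f_i$ over the same vertices.

An LP decoder minimizes $\sum_i\gamma_if_i$, where $\gamma_i$ is the log-likelihood ratio of bit $i$. After scaling, $\gamma_i=+1$ for a received 0, $\gamma_i=-1$ for a received 1, and $\gamma_i=0$ for an erasure. The decoder *succeeds* if every optimal solution has $f$ equal to the transmitted codeword.

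We use the Sherali–Adams hierarchy [22] in its local-distribution form, as in [7]. A level-$t$ solution assigns a probability distribution on $\{0,1\}^S$ to each set $S$ of at most $t$ bits. These distributions are consistent under marginalization, and each is supported on assignments that satisfy all checks contained in $S$. The vector $f$ consists of the one-bit marginals.

### B. High-Dimensional Expanders

The *maximal correlation* $\rho(Y,Y')$ of two finite random variables is the least $\rho\ge0$ such that

$$\operatorname{Cov}(\phi(Y),\psi(Y'))\le\rho\sqrt{\operatorname{Var}\phi(Y)\operatorname{Var}\psi(Y')}$$

for all real functions $\phi,\psi$. Equivalently, it is the least $\rho\ge 0$ with $\operatorname{Var}\mathbb E[\phi(Y)\mid Y']\le\rho^2\operatorname{Var}\phi(Y)$ for all $\phi$.

Let $V$ be the disjoint union of finite sets $V_1,\dots,V_T$, and let $X\subseteq V_1\times\dots\times V_T$. We call the elements of $V$ *vertices* and those of $X$ *faces*. Write $v\in x$ if $v$ is a coordinate of $x$, and write $x_I=(x_j)_{j\in I}$ for $I\subseteq[T]=\{1,\dots,T\}$.

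*Definition 1:* The set $X$ is a *$(T,D)$-complex* if it has the following two properties.

- Every vertex lies in exactly $D$ faces.
- Let $K\subseteq[T]$, possibly empty, and let $j,j'\notin K$ be distinct. For a uniform face $x$, conditioned on any possible value of $x_K$, we have $\rho(x_j,x_{j'})\le T^{-4}$.

The second property is the near-product condition of Gur, Lifshitz and Liu [21]. Such complexes come from the following theorem of Kaufman and Oppenheim.

*Theorem 2 ([18, Theorem 1.4]; see also [19]):* Let $T\ge3$, and let $q>(T-2)^2$ be a prime power. There are a number $D$ and an infinite family of finite, pure, $T$-partite simplicial complexes of dimension $T-1$ with the following properties. Every vertex lies in exactly $D$ top-dimensional faces. For every simplex with at most $T-2$ vertices, including the empty one, the random walk on the one-skeleton of its link has second largest eigenvalue at most $1/(\sqrt q-T+2)$. Edges are weighted by the uniform distribution on top-dimensional faces.

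These are coset complexes of explicit finite matrix groups with respect to subgroups of bounded order. They can therefore be listed in time polynomial in their size.

Put

$$\eta=2e^{-2T^{1/3}}+T^{-5/2},$$

and note that $T^2\eta\to0$ as $T\to\infty$.

*Lemma 3:*

(a) For every $T\ge3$ there is a $D$ for which an infinite family of $(T,D)$-complexes can be constructed in polynomial time.

(b) In a $(T,D)$-complex, fix $v\in V$ and $S\subseteq V$. Let $x$ be uniform among the faces containing $v$, and let $Z$ count the vertices of $x$ in $S$. Then $\Pr[\,|Z-\mathbb EZ|>T^{2/3}\,]\le\eta$.

(c) In a $(T,D)$-complex, let $x,x'$ be independent uniform faces, and let $I,J\subseteq[T]$ be disjoint. For all real functions $\phi,\psi$,

$$\mathbb E|\phi(x_I)-\psi(x'_J)|\le2\,\mathbb E|\phi(x_I)-\psi(x_J)|.$$

Mixing statements of this kind are known [20], [21]. Appendix I derives these versions from Theorem 2.

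## III. The Code and Its Linear Program

### A. The Code

Fix an integer $L\ge1$ and numbers $\theta\in(0,1)$ and $\alpha_1,\dots,\alpha_L\in(0,1]$. Let $X$ be a $(T,D)$-complex with $N$ faces. Let $\mathbb F$ be the field of size $2^s$, where $s=\lceil\log_2\max(T,D)\rceil$. The construction has three ingredients.

- A Reed–Solomon code $A_0\subseteq\mathbb F^T$ of distance $\lceil\theta T\rceil$. Its dimension $k$ is at least $(1-\theta)T$.
- For $1\le\ell\le L$, a Reed–Solomon code $A_\ell\subseteq\mathbb F^D$ of distance $\lceil\alpha_\ell D\rceil$. Its redundancy is at most $\alpha_\ell D$.
- A binary linear inner code $B\subseteq\mathbb F_2^b$ of dimension $Lks$, with an $\mathbb F_2$-linear bijection $\pi=(\pi_1,\dots,\pi_L):B\to A_0^L$.

The *level* of a nonzero word $c\in B$ is the least $\ell$ with $\pi_\ell(c)\ne0$.

A word $y\in B^X$ places a block $y(x)\in B$ on each face, and so has $n=bN$ bits. Order the $D$ faces through each vertex arbitrarily. For $v\in V_j$, define

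$$y^\ell(v)=\big(\pi_\ell(y(x))_j\big)_{x\ni v}\in\mathbb F^D.$$

The code is

$$\mathcal C=\{y\in B^X:\ y^\ell(v)\in A_\ell\text{ for all }v\in V\text{ and }1\le \ell\le L\}.$$

To obtain a factor graph, extend $\pi$ linearly to $\mathbb F_2^b$. Take the parity checks of $B$ on each block, and the binary expansions of the parity checks of each $A_\ell$ at each vertex. A check has degree at most $bD$, and a bit has degree at most $b+TLsD$. Neither bound depends on $N$, so $\mathcal C$ is an LDPC code.

Since $|V|D=NT$, counting constraints gives $\dim\mathcal C\ge NLks-NTs\sum_\ell\alpha_\ell$. With $\bar\alpha=\frac1L\sum_\ell\alpha_\ell$, this yields

$$\operatorname{rate}(\mathcal C)\ge\frac{Lks}{b}\left(1-\frac{\bar\alpha}{1-\theta}\right). \tag{3}$$

The next lemma is the usual choice of parameters for multilevel concatenation [9], [10].

*Lemma 4:* Let $0<\delta<1/2$ and $\epsilon>0$. There are $L,\theta,\alpha_1,\dots,\alpha_L$ such that, for all $T$ and $D$, the inner code $(B,\pi)$ can be chosen with the following properties. Every word of level $\ell$ has weight at least $(\delta/\alpha_\ell)b$, and $\mathcal C$ has rate at least $R_{\rm BZ}(\delta)-\epsilon$.

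*Proof:* Put $r=1-h(\delta)$ and

$$\delta_\ell=h^{-1}\!\left(1-\frac{(L-\ell+1)r}{L}\right),\qquad\alpha_\ell=\frac{\delta}{\delta_\ell},\qquad b=\left\lceil\frac{Lks}{r}\right\rceil.$$

Then $\delta_\ell\ge\delta$, so $\alpha_\ell\le1$.

Choose a basis of $B$ one vector at a time, in $L$ groups of $ks$ vectors. Start with group $L$ and end with group 1. When a vector of group $\ell$ is to be chosen, the current span has dimension less than $(L-\ell+1)ks\le(1-h(\delta_\ell))b$. A Hamming ball of radius $\delta_\ell b$ has at most $2^{h(\delta_\ell)b}$ points. Hence some vector is at distance more than $\delta_\ell b$ from the span, and we choose it.

Let $\pi_\ell$ read off the coefficients of group $\ell$, under a fixed $\mathbb F_2$-linear identification of $\mathbb F_2^{ks}$ with $A_0$. In the expansion of a word of level $\ell$, the basis vector chosen last belongs to group $\ell$. The word therefore has weight more than $\delta_\ell b=(\delta/\alpha_\ell)b$.

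For the rate, we have $r(1-1/L)\le r(1-1/b)\le Lks/b\le r$. Also, $r\bar\alpha$ is a Riemann sum for $\int_0^r\delta\,dt/h^{-1}(1-t)$. So the right side of (3) tends to $R_{\rm BZ}(\delta)$ as $L\to\infty$ and $\theta\to0$, uniformly in $T$ and $D$. □

### B. LP Relaxation

The *window* $W_x$ of a face $x$ is the set of faces that share a vertex with $x$, including $x$ itself. The window of a vertex is $W_v=\bigcup_{x\ni v}W_x$, and it has at most $TD^2$ faces. An assignment $\zeta\in B^{W_x}$ determines the words $\zeta^\ell(u)$ for all $u\in x$. Define the local code

$$\mathcal C_v=\{z\in B^{W_v}:\ z^\ell(v)\in A_\ell\text{ for }1\le\ell\le L\}.$$

The LP has a variable $f_i$ for each bit, a variable $w_{v,z}$ for each vertex $v$ and $z\in\mathcal C_v$, and a variable $w_{x,\zeta}$ for each face $x$ and $\zeta\in B^{W_x}$. The polytope $P$ is defined by

$$w_{v,z}\ge0,\qquad\sum_{z\in\mathcal C_v}w_{v,z}=1\qquad\text{for each vertex }v, \tag{4}$$

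$$w_{x,\zeta}=\sum_{z\in\mathcal C_v:\ z|_{W_x}=\zeta}w_{v,z}\qquad\text{for each }x,\ \zeta\text{ and }v\in x, \tag{5}$$

$$f_i=\sum_{\zeta:\ \zeta_i=1}w_{x,\zeta}\qquad\text{for each bit }i\text{ in the block of }x. \tag{6}$$

Thus each vertex carries a distribution $w_v$ on its local code, and the vertices of a face $x$ must induce the same distribution $w_x$ on $W_x$. For fixed parameters, there are $O(n)$ variables and constraints. Write $\overline P$ for the projection of $P$ onto the variables $f$.

*Proposition 5:* We have $\mathcal C\subseteq\overline P\subseteq\overline Q$, so LP decoding over $P$ has the ML certificate property. Whenever decoding over $P$ succeeds, so does decoding over level $bTD^2$ of the Sherali–Adams hierarchy.

*Proof:* A codeword gives a point of $P$ by placing point masses on its restrictions to the windows.

Let $(f,w)\in P$. Each check involves only blocks of faces through some one vertex $v$, and it is satisfied by every $z\in\mathcal C_v$. On those blocks, $f$ is the mean of $w_v$, by (5) and (6). Hence $f\in\overline Q$. In particular, an integral optimum is a codeword, and no codeword has smaller cost.

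Finally, the Sherali–Adams relaxation contains all codewords. Keeping only the distributions on windows turns any of its solutions into a point of $P$ with the same $f$. □

## IV. Analysis of LP Decoding

The symmetry argument of [1, Theorem 6] carries over to $P$. For a codeword $y$, put $\gamma_i^y=(-1)^{y_i}\gamma_i$.

*Proposition 6:* Suppose $y$ is transmitted. The decoder over $P$ succeeds if and only if $\sum_i\gamma_i^yf_i>0$ for every nonzero $f\in\overline P$.

*Proof:* Add the restriction of $y$ to every local assignment. This permutes each $\mathcal C_v$ and each $B^{W_x}$, and it commutes with restriction. It therefore induces an involution of $P$, which replaces $f_i$ by $|f_i-y_i|$. The claim follows from the identity $\sum_i\gamma_i(f_i-y_i)=\sum_i\gamma_i^y|f_i-y_i|$. □

## V. Pseudocodewords

We call any point $(f,w)\in P$ a *pseudocodeword*, and we fix one for this section. Its local distributions need not come from a global distribution. All probabilities below refer to the following local experiment.

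Choose a uniform face $x$, and then draw $\zeta$ from $w_x$. For $j\in[T]$ and $\ell\in[L]$, define

$$a_{j,\ell}=\mathbf 1[\zeta^\ell(x_j)\ne0],\qquad\sigma_{j,\ell}=\mathbf 1[\pi_\ell(\zeta(x))_j\ne0],\qquad Z_\ell=\sum_{j}a_{j,\ell}.$$

The symbol $\pi_\ell(\zeta(x))_j$ is one coordinate of $\zeta^\ell(x_j)$, so $\sigma_{j,\ell}\le a_{j,\ell}$.

Call the outcome *active* if some $Z_\ell$ is positive. Put

$$m(x)=\Pr[\text{active}\mid x],\qquad\bar m=\Pr[\text{active}].$$

An outcome with $\zeta(x)\ne0$ is active. So for every bit $i$ in the block of $x$,

$$f_i\le\Pr[\zeta(x)\ne0\mid x]\le m(x). \tag{7}$$

In particular, $\bar m>0$ whenever $f\ne0$.

*Theorem 7:* Fix $L,\theta,\alpha_1,\dots,\alpha_L$ and $\epsilon'>0$. If $T$ is large enough in terms of these numbers alone, then every pseudocodeword has the following properties.

(a) $\mathbb E|m(x)-\bar m|\le\epsilon'\bar m$.

(b) Let $\delta>0$, and let $\omega:B\to[0,1]$ satisfy $\omega(c)\ge\delta/\alpha_\ell$ for every $\ell$ and every word $c$ of level $\ell$. Then $\mathbb E\,\omega(\zeta(x))\ge(\delta-\epsilon')\bar m$.

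Both error terms are proportional to $\bar m$. This matters because $\bar m$ can be arbitrarily small.

The rest of the section proves the theorem. Put $\beta=\theta\min_\ell\alpha_\ell$, and assume $T>(4/\beta)^3$, so that $T^{2/3}<\beta T/4$.

### A. The View From a Vertex

For any $j\in[T]$, the experiment can also be run in the following *$j$-rooted* way.

1. Choose $v\in V_j$ uniformly.
2. Draw $z$ from $w_v$.
3. Choose a uniform face $x\ni v$, independently of $z$, and put $\zeta=z|_{W_x}$.

By regularity and (5), the pair $(x,\zeta)$ has the same law as before.

In the rooted experiment, let $\nu_\ell=\mathbb E[Z_\ell\mid v,z]$. Once $(v,z)$ is given, $Z_\ell$ counts the vertices of $x$ in a fixed set, namely the vertices $u$ that share a face with $v$ and have $z^\ell(u)\ne0$. Lemma 3(b) gives

$$\Pr\big[\,|Z_\ell-\nu_\ell|>T^{2/3}\ \big|\ v,z\big]\le\eta. \tag{8}$$

The indicator $a_{j,\ell}$ is determined by $(v,z)$. Suppose it equals 1. Then $z^\ell(v)$ is a nonzero word of $A_\ell$, so $\sigma_{j,\ell}=1$ for at least $\alpha_\ell D$ of the faces $x\ni v$. For each such face, $\pi_\ell(z(x))$ is a nonzero word of $A_0$, and hence $Z_\ell\ge\sum_{j'}\sigma_{j',\ell}\ge\theta T$. We conclude that

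$$a_{j,\ell}=1\quad\Longrightarrow\quad\mathbb E[\sigma_{j,\ell}\mid v,z]\ge\alpha_\ell\ \text{ and }\ \nu_\ell\ge\beta T. \tag{9}$$

Call an outcome *sparse* if $0<Z_\ell<3\beta T/4$ for some $\ell$.

*Lemma 8:* $\Pr[\text{sparse}]\le LT\eta\,\bar m$.

*Proof:* A sparse outcome has $a_{j,\ell}=1$ and $Z_\ell<3\beta T/4$ for some pair $(j,\ell)$. Fix the pair and use the $j$-rooted experiment. By (9), this event forces $\nu_\ell-Z_\ell>\beta T/4>T^{2/3}$. By (8), its probability is at most $\eta\Pr[a_{j,\ell}=1]\le\eta\bar m$. Now sum over the $LT$ pairs. □

### B. The Scale Is Nearly Constant

By Lemma 8, activity can almost always be detected from either half of a randomly split face. The two halves are nearly independent, and this forces $m(x)$ to be nearly constant.

*Lemma 9:* $\mathbb E|m(x)-\bar m|\le6\xi\bar m$, where $\xi=LT\eta+2^{-3\beta T/4}$.

*Proof:* For $I\subseteq[T]$, let

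$$m_I(x)=\Pr[\,a_{j,\ell}=1\text{ for some }j\in I\text{ and some }\ell\mid x\,].$$

Clearly $0\le m_I(x)\le m(x)$.

We claim that $m_I(x)$ depends only on $x_I$. This is trivial if $I$ is empty. Otherwise, fix $j_0\in I$. By (5), $m_I(x)$ is the probability, for $z$ drawn from $w_{x_{j_0}}$, that $z^\ell(x_j)\ne0$ for some $j\in I$ and some $\ell$. This description involves only $x_I$.

Now choose $I\subseteq[T]$ uniformly, independently of the experiment, and let $J=[T]\setminus I$. If an outcome is active and not sparse, then at least $3\beta T/4$ indices $j$ have $a_{j,\ell}=1$ for some $\ell$. The set $I$ misses all of them with probability at most $2^{-3\beta T/4}$. By Lemma 8, the average of $m(x)-m_I(x)$ over $I$ and $x$ is at most $\xi\bar m$. The same holds for $J$. So we can fix a partition $(I,J)$ with

$$\mathbb E[m(x)-m_I(x)]+\mathbb E[m(x)-m_J(x)]\le2\xi\bar m. \tag{10}$$

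Inequality (10) implies $\mathbb E|m_I(x)-m_J(x)|\le2\xi\bar m$. For an independent uniform face $x'$, Lemma 3(c) then gives $\mathbb E|m_I(x)-m_J(x')|\le4\xi\bar m$. Using (10) again, we obtain $\mathbb E|m(x)-m(x')|\le6\xi\bar m$. Since $\mathbb E\,m(x')=\bar m$, Jensen's inequality completes the proof. □

### C. The Weight at That Scale

We divide each active outcome equally among the vertices that are nonzero at its first active level. Define

$$g_{j,\ell}=\begin{cases}1/Z_\ell&\text{if }a_{j,\ell}=1\text{ and }Z_{\ell'}=0\text{ for all }\ell'<\ell,\\0&\text{otherwise.}\end{cases}$$

Then

$$\sum_{j,\ell}g_{j,\ell}=\mathbf 1[\text{active}]. \tag{11}$$

*Lemma 10:* For all $j$ and $\ell$,

$$\mathbb E[g_{j,\ell}\sigma_{j,\ell}]\ge\alpha_\ell\,\mathbb E[g_{j,\ell}]-\kappa\bar m,\qquad\text{where }\kappa=2\beta^{-2}T^{-4/3}+2LT\eta.$$

*Proof:* Use the $j$-rooted experiment, and write $g,a,\sigma$ for $g_{j,\ell},a_{j,\ell},\sigma_{j,\ell}$. We compare $g$ with the following function of $(v,z)$:

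$$\tilde g=\begin{cases}1/\nu_\ell&\text{if }a=1\text{ and }\nu_{\ell'}\le\beta T/2\text{ for all }\ell'<\ell,\\0&\text{otherwise.}\end{cases}$$

Both $g$ and $\tilde g$ lie in $[0,1]$, and both vanish when $a=0$.

Call an outcome *typical* if it is not sparse and $|Z_{\ell'}-\nu_{\ell'}|\le T^{2/3}$ for every $\ell'$. By (8) and Lemma 8,

$$\Pr[a=1\text{ and not typical}]\le L\eta\bar m+LT\eta\bar m\le2LT\eta\bar m.$$

Consider a typical outcome with $a=1$. If $Z_{\ell'}=0$, then $\nu_{\ell'}<\beta T/4$. If $Z_{\ell'}>0$, then $Z_{\ell'}\ge3\beta T/4$, and so $\nu_{\ell'}>\beta T/2$. Hence the conditions defining $g$ and $\tilde g$ agree. Using (9),

$$|g-\tilde g|\le\frac{|Z_\ell-\nu_\ell|}{Z_\ell\,\nu_\ell}\le\frac{T^{2/3}}{(3\beta T/4)(\beta T)}\le2\beta^{-2}T^{-4/3}.$$

Since $\Pr[a=1]\le\bar m$, the two estimates give $\mathbb E|g-\tilde g|\le\kappa\bar m$.

The function $\tilde g$ is nonnegative, depends only on $(v,z)$, and vanishes unless $a=1$. So (9) gives $\mathbb E[\tilde g(\sigma-\alpha_\ell)]\ge0$. As $|\sigma-\alpha_\ell|\le1$, it follows that

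$$\mathbb E[g(\sigma-\alpha_\ell)]\ge-\mathbb E|g-\tilde g|\ge-\kappa\bar m.\qquad\square$$

*Proof of Theorem 7:* Part (a) follows from Lemma 9, since $\xi\to0$ as $T\to\infty$.

For (b), suppose $g_{j,\ell}\sigma_{j,\ell}>0$. Then $\pi_\ell(\zeta(x))\ne0$. For $\ell'<\ell$ we have $Z_{\ell'}=0$, and hence $\pi_{\ell'}(\zeta(x))=0$. So $\zeta(x)$ has level exactly $\ell$. Together with (11), this shows that on every outcome

$$\omega(\zeta(x))\ge\sum_{j,\ell}\frac{\delta}{\alpha_\ell}\,g_{j,\ell}\,\sigma_{j,\ell}.$$

Words of every level exist, so the hypothesis on $\omega$ gives $\delta/\alpha_\ell\le1$. Take expectations, and apply Lemma 10 and (11):

$$\mathbb E\,\omega(\zeta(x))\ge\delta\bar m-LT\kappa\bar m.$$

Finally, $LT\kappa=2L\beta^{-2}T^{-1/3}+2L^2T^2\eta$, which tends to 0 as $T\to\infty$. □

## VI. Fractional Distance

### A. Definitions and Basic Properties

Write $t_+=\max(t,0)$. The *truncated fractional distance* of $P$ is

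$$d^{\rm tr}_{\rm frac}=\inf_{f\in\overline P\setminus\{0\}}\ \sup_{M>0}\ \frac{\sum_if_i-2\sum_i(f_i-M)_+}{M}. \tag{12}$$

The choice $M=\max_if_i$ gives the ratio that defines $d^{\max}_{\rm frac}$. A smaller $M$ lets us discard a few large coordinates at a price. Up to rounding, the supremum in (12) is the pseudocodeword weight for the binary symmetric channel defined by Forney *et al.* [23], written in variational form.

The next statement plays the role of [1, Theorems 9 and 10]. Its hypothesis has the form of Forney's generalized minimum distance condition [24].

*Theorem 11:* Suppose $y$ is transmitted, $|\gamma_i|\le1$ for all $i$, and $\sum_i(1-\gamma_i^y)<d^{\rm tr}_{\rm frac}$. Then the decoder over $P$ succeeds. In particular, it corrects $e$ errors and $e'$ erasures whenever $2e+e'<d^{\rm tr}_{\rm frac}$.

*Proof:* Let $f\in\overline P$ be nonzero. For every $M>0$ we have $f_i\le M+(f_i-M)_+$ and $0\le1-\gamma_i^y\le2$. Therefore

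$$\sum_i\gamma_i^yf_i=\sum_if_i-\sum_i(1-\gamma_i^y)f_i\ge\sum_if_i-2\sum_i(f_i-M)_+-M\sum_i(1-\gamma_i^y).$$

By (12), the right side is positive for some $M$, and Proposition 6 applies. For the last claim, each error contributes 2 to $\sum_i(1-\gamma_i^y)$ and each erasure contributes 1. □

### B. An Upper Bound for Every Factor Graph

The untruncated distances of [1] cannot certify a constant fraction of errors at positive rate, even with irregular degrees or redundant checks.

*Theorem 12:* For every $R\in(0,1]$ there is a constant $C$ such that every factor graph of every binary linear code of length $n\ge2$ and rate at least $R$ satisfies

$$d_{\rm frac}\le d^{\max}_{\rm frac}\le Cn/\log n.$$

This theorem concerns the polytope $\overline Q$. It is proved in Appendix II and is not used elsewhere.

### C. A Lower Bound Using High-Dimensional Expansion

*Theorem 13 (main theorem):* Fix $0<\delta<1/2$ and $\epsilon>0$. There is an infinite family of binary linear codes $\mathcal C$ and polytopes $P$, constructible in time polynomial in the length $n$, with the following properties. All implied constants depend only on $\delta$ and $\epsilon$.

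(a) The code has rate at least $R_{\rm BZ}(\delta)-\epsilon$, and it has a factor graph of bounded degree.

(b) The polytope has $O(n)$ variables and constraints, and LP decoding over it has the ML certificate property.

(c) We have $d^{\rm tr}_{\rm frac}\ge(\delta-\epsilon)n$. In particular, the decoder corrects every pattern of at most $(\delta/2-\epsilon)n$ errors.

(d) A constant level of the Sherali–Adams hierarchy on the factor graph corrects the same patterns.

*Proof:* We choose the parameters in the following order.

1. Choose $L,\theta,\alpha_1,\dots,\alpha_L$ by Lemma 4.
2. Choose $T$ so that Theorem 7 holds with $\epsilon'=\epsilon/3$.
3. Choose $D$ and the family of complexes by Lemma 3(a).
4. Choose $(B,\pi)$ by Lemma 4.

Everything except the complex has constant size. Parts (a) and (b) now follow from Section III.

For (c), let $(f,w)\in P$ with $f\ne0$, so that $\bar m>0$. Let $\omega(c)$ be the Hamming weight of $c$ divided by $b$. By Lemma 4, this function meets the hypothesis of Theorem 7(b). Hence

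$$\sum_if_i=n\,\mathbb E\,\omega(\zeta(x))\ge(\delta-\epsilon')\bar mn.$$

By (7) and Theorem 7(a),

$$\sum_i(f_i-\bar m)_+\le n\,\mathbb E|m(x)-\bar m|\le\epsilon'\bar mn.$$

Taking $M=\bar m$ in (12) gives $d^{\rm tr}_{\rm frac}\ge(\delta-3\epsilon')n=(\delta-\epsilon)n$. If $e\le(\delta/2-\epsilon)n$, then $2e<(\delta-\epsilon)n$, and Theorem 11 applies.

Part (d) follows from Proposition 5. □

## VII. Larger Alphabets

We can also regard each block as one symbol, so that $\mathcal C$ is an $\mathbb F_2$-linear code of length $N$ over the alphabet $\mathbb F_2^b$. Given a received word $\hat y$, the LP decoder then minimizes over $P$ the expected symbol distance

$$\sum_{x\in X}\ \sum_{\zeta:\ \zeta(x)\ne\hat y(x)}w_{x,\zeta}. \tag{13}$$

*Theorem 14:* Fix $R,\epsilon\in(0,1)$. There are a constant $b$ and a polynomial-time constructible infinite family of $\mathbb F_2$-linear codes over the alphabet $\mathbb F_2^b$, of rate at least $R$, with the following property. At length $N$, the LP (13) has size $O(N)$ and corrects every pattern of at most $\big(\frac{1-R}2-\epsilon\big)N$ symbol errors.

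*Proof:* Take $L=1$, $\theta=\epsilon$ and $\alpha_1=\delta=(1-\epsilon)(1-R)$. Choose $T$ so that Theorem 7 holds with $\epsilon'=\epsilon/4$, and take the complexes of Lemma 3(a). Let $b=ks$ and $B=\mathbb F_2^b$, with any $\mathbb F_2$-linear bijection $\pi:B\to A_0$. By (3), the rate is at least $R$.

The involution in the proof of Proposition 6 lets us assume that zero was transmitted. Let $E$ be the set of corrupted faces, so that $2|E|\le(1-R-2\epsilon)N\le(\delta-\epsilon)N$.

Take $(f,w)\in P$ with $f\ne0$, and put $p(x)=\Pr[\zeta(x)\ne0\mid x]$. Compare the value of (13) at this point with its value at the zero codeword. A face outside $E$ adds $p(x)$, and a face in $E$ subtracts at most $p(x)$. By (7), the difference is at least

$$\sum_xp(x)-2\sum_{x\in E}m(x).$$

Theorem 7(b), with $\omega(c)=\mathbf 1[c\ne0]$, gives $\sum_xp(x)\ge(\delta-\epsilon')\bar mN$. Theorem 7(a) gives $\sum_{x\in E}m(x)\le\bar m|E|+\epsilon'\bar mN$. The difference is therefore at least $(\epsilon-3\epsilon')\bar mN>0$. □

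By the Singleton bound, no code of rate $R$ corrects more than a fraction $(1-R)/2$ of worst-case errors.

## VIII. Discussion

We have shown that a single LP of linear size, with the ordinary likelihood objective, matches the worst-case guarantee of multilevel expander decoding. Three questions remain.

First, Theorems 13 and 14 concern a tightened polytope and specially built codes. We do not know whether the original polytope $\overline Q$ can correct a fraction of errors close to $1/4$ at positive rate, for any choice of factor graph.

Second, the result is asymptotic. The number of LP variables at a vertex is exponential in the size of its window, which is a very large constant. It would be useful to find smaller structures satisfying Lemma 3(b) and (c), which are the only expansion properties the analysis uses.

Third, the Blokh–Zyablov bound lies below the Gilbert–Varshamov bound. We do not know whether a polynomial-size LP can correct errors up to half the Gilbert–Varshamov distance.

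## Appendix I
## Proving Lemma 3

*Part (a).* Take the top-dimensional faces of the complexes in Theorem 2, with $q$ so large that the eigenvalue bound $\mu$ is at most $T^{-5}$. Condition on $x_K$, and put $t=T-|K|\ge2$. A stationary step of the walk on the link is obtained by choosing $x$, choosing an ordered pair of distinct indices outside $K$ uniformly, and reading the two corresponding vertices.

Let $\phi(x_j)$ and $\psi(x_{j'})$ have conditional mean 0 and variance 1. Define $F$ on the vertices of the link to be $\phi$ on $V_j$, $\psi$ on $V_{j'}$, and 0 elsewhere. Under the stationary distribution, $F$ has mean 0 and squared norm $2/t$. The quadratic form of the walk at $F$ equals $\frac{2}{t(t-1)}\mathbb E[\phi\psi]$, and it is at most $2\mu/t$. Hence $\mathbb E[\phi\psi]\le(t-1)\mu\le T^{-4}$, as Definition 1 requires.

*A correlation bound.* For (b) and (c), we first show that for disjoint $I,J,K\subseteq[T]$, conditioned on any value of $x_K$,

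$$\rho(x_I,x_J)\le\sqrt{|I||J|}\;T^{-4}. \tag{14}$$

Fix $I$. Suppose that $\rho(x_I,x_j)\le\rho_0$ for every $j\notin I$, under every conditioning on coordinates outside $I\cup\{j\}$. List $J$ as $j_1,\dots,j_t$. Put $K_a=K\cup\{j_1,\dots,j_a\}$ and $\phi_a=\mathbb E[\phi(x_I)\mid x_{K_a}]$. Working conditionally on $x_K$, orthogonality of martingale differences gives

$$\operatorname{Var}\phi_t=\sum_{a=1}^t\mathbb E\operatorname{Var}(\phi_a\mid x_{K_{a-1}})\le\rho_0^2\sum_{a=1}^t\mathbb E\operatorname{Var}(\phi\mid x_{K_{a-1}})\le t\rho_0^2\operatorname{Var}\phi.$$

So $\rho(x_I,x_J)\le\sqrt{|J|}\,\rho_0$. When $|I|=1$, Definition 1 allows $\rho_0=T^{-4}$, which proves (14) in that case. Maximal correlation is symmetric, so for general $I$ we may then take $\rho_0=\sqrt{|I|}\,T^{-4}$. This proves (14).

*Part (b).* Let $v\in V_{j_0}$, and condition throughout on $x_{j_0}=v$. For $j\ne j_0$, let $\chi_j=\mathbf 1[x_j\in S]$ and $p_j=\mathbb E\chi_j$. The earlier indicators $\chi_{<j}$ are functions of fewer than $T$ other coordinates. So (14) and the Cauchy–Schwarz inequality give

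$$\mathbb E\,\big|\Pr[\chi_j=1\mid\chi_{<j}]-p_j\big|\le T^{-7/2}.$$

Replace the indicators one at a time, from last to first, by independent Bernoulli variables with the same means. Each replacement changes the joint law by at most $T^{-7/2}$ in total variation. The law of $(\chi_j)$ is therefore within $T^{-5/2}$ of the product law.

Under the product law, Hoeffding's inequality bounds the probability that the sum deviates from its mean by more than $T^{2/3}$ by $2e^{-2T^{1/3}}$. The vertex $v$ contributes a constant to $Z$, so (b) follows.

*Part (c).* By (14), $\rho(x_I,x_J)\le1/2$. First let $\phi$ and $\psi$ be indicator functions with means $p$ and $p'$. Then

$$\Delta:=\mathbb E|\phi(x_I)-\psi(x'_J)|=p(1-p')+p'(1-p).$$

By the inequality of arithmetic and geometric means,

$$\mathbb E|\phi(x_I)-\psi(x_J)|=\Delta-2\operatorname{Cov}(\phi,\psi)\ge\Delta-\sqrt{p(1-p)p'(1-p')}\ge\Delta/2.$$

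For general $\phi$ and $\psi$, apply this to $\mathbf 1[\phi>t]$ and $\mathbf 1[\psi>t]$, and integrate over $t\in\mathbb R$. □

## Appendix II
## Proving Theorem 12

The first step is the sampling argument that Katz and Trevisan [25] used for locally decodable codes. Since $d^{\max}_{\rm frac}\le n$, we may assume that $n$ is large in terms of $R$.

Let $u_1,\dots,u_n$ be the columns of a generator matrix. Put $p=R/2$ and

$$t=\left\lfloor\frac{\log n}{4\log(1/p)}\right\rfloor\ge1,$$

so that $p^t\ge n^{-1/4}$. A *short recovery set* for $i$ is a set $S\subseteq[n]\setminus\{i\}$ with $|S|\le t$ and $\sum_{i'\in S}u_{i'}=u_i$.

Suppose that every $i$ with $u_i\ne0$ has at least $\sqrt n$ pairwise disjoint short recovery sets. Keep each column independently with probability $p$. A given column lies outside the span of the kept columns with probability at most $(1-p^t)^{\sqrt n}\le e^{-n^{1/4}}$. The rank of the matrix is at most the number of kept columns plus the number outside their span. Taking expectations gives $Rn\le pn+ne^{-n^{1/4}}$, which is false for large $n$.

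So some $i_0$ with $u_{i_0}\ne0$ has a maximal family of disjoint short recovery sets with fewer than $\sqrt n$ members. Let $U$ be their union together with $i_0$. Then $|U|\le t\sqrt n+1$. By maximality, every set of indices whose columns sum to $u_{i_0}$ either meets $U$ or has more than $t$ elements.

Give length 1 to the indices in $U$ and length $1/t$ to the others. Let $f_i$ be the least total length of a set of indices whose columns sum to $u_i$. Each $f_i$ is at most the length of $i$, and $f_{i_0}=1$. Therefore

$$\max_if_i=1,\qquad\sum_if_i\le t\sqrt n+1+n/t=O(n/\log n).$$

Let $H$ be the support of a check, and let $i\in H$. Then $u_i=\sum_{i'\in H\setminus\{i\}}u_{i'}$. Taking the symmetric difference of optimal sets for these $i'$ shows that $f_i\le\sum_{i'\in H\setminus\{i\}}f_{i'}$. Hence $f/2$ satisfies (2) when $|S|=1$. It also satisfies (2) when $|S|\ge3$, because its coordinates are at most $1/2$. So $f/2\in\overline Q$.

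Write $f/2$ as a convex combination of vertices. Every vertex $f'$ satisfies $\sum_if'_i\ge d^{\max}_{\rm frac}\max_if'_i$. The left side is linear in $f'$ and the right side is convex, so $f/2$ satisfies the same inequality. Thus $d^{\max}_{\rm frac}\le\sum_if_i=O(n/\log n)$. □

## References

[1] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, 2005.

[2] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, pp. 82–89, 2007.

[3] M. Viderman, "LP decoding of expander codes: A simpler proof," arXiv:1206.2568.

[4] J. Feldman and C. Stein, "LP decoding achieves capacity," in *Proc. SODA*, 2005.

[5] V. Skachek, "Correcting a fraction of errors in nonbinary expander codes with linear programming," arXiv:0906.1565.

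[6] R. Koetter and P. O. Vontobel, "Graph-covers and iterative decoding of finite length codes," in *Proc. 3rd Int. Symp. Turbo Codes*, 2003, pp. 75–82.

[7] B. Ghazi and E. Lee, "LP/SDP hierarchy lower bounds for decoding random LDPC codes," arXiv:1410.4241.

[8] L. Bazzi and H. Audah, "Impact of redundant checks on the LP decoding thresholds of LDPC codes," arXiv:1411.7554.

[9] E. L. Blokh and V. V. Zyablov, *Linear Concatenated Codes* (in Russian). Moscow: Nauka, 1982.

[10] A. Barg and G. Zémor, "Multilevel expander codes," arXiv:cs/0502079.

[11] R. M. Roth and V. Skachek, "Improved nearly-MDS expander codes," arXiv:cs/0601090.

[12] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," in *Proc. FOCS*, 1995.

[13] V. Guruswami and P. Indyk, "Linear-time encodable/decodable codes with near-optimal rate," *IEEE Trans. Inf. Theory*, vol. 51, no. 10, pp. 3393–3400, 2005.

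[14] G. L. Katsman, M. A. Tsfasman, and S. G. Vlăduţ, "Modular curves and codes with a polynomial construction," *IEEE Trans. Inf. Theory*, vol. 30, no. 2, 1984.

[15] I. Dinur, P. Harsha, T. Kaufman, I. Livni Navon, and A. Ta-Shma, "List decoding with double samplers," in *Proc. SODA*, 2019.

[16] V. L. Alev, F. G. Jeronimo, D. Quintana, S. Srivastava, and M. Tulsiani, "List decoding of direct sum codes," arXiv:2011.05467.

[17] F. G. Jeronimo, S. Srivastava, and M. Tulsiani, "List decoding of Tanner and expander amplified codes from distance certificates," arXiv:2311.02263.

[18] T. Kaufman and I. Oppenheim, "Simplicial complexes arising from elementary matrix groups and high dimensional expanders," arXiv:1710.05304, version of Feb. 2019. Earlier version: "Construction of new local spectral high dimensional expanders," in *Proc. STOC*, 2018, pp. 773–786.

[19] P. Harsha and R. Saptharishi, "A note on the elementary HDX construction of Kaufman–Oppenheim," arXiv:1912.11225.

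[20] Y. Dikstein and I. Dinur, "Agreement testing theorems on layered set systems," in *Proc. FOCS*, 2019.

[21] T. Gur, N. Lifshitz, and S. Liu, "Hypercontractivity on high dimensional expanders," in *Proc. STOC*, 2022.

[22] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, pp. 411–430, 1990.

[23] G. D. Forney, R. Koetter, F. R. Kschischang, and A. Reznik, "On the effective weights of pseudocodewords for codes defined on graphs with cycles," in *Codes, Systems and Graphical Models*. New York: Springer, 2001, pp. 101–112.

[24] G. D. Forney, "Generalized minimum distance decoding," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

[25] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.
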